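\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}

\begin{document}

\title{\bf Observability of Stochastic Hyperbolic Equations\\ from One Multiplier Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short proof of Q.~L\"u's boundary and internal observability estimates for stochastic hyperbolic equations, under his conditions on the geometry and the observation time, and with the same dependence on the lower order terms. The stochastic pointwise weighted identity is replaced by the unweighted multiplier identity, and the solution is not cut off. The internal estimate follows from the same computation after a small change of the weight. The potential is bounded in $L^p$ with $p\ge\max\{n,2\}$, where $n$ is the dimension. The case $n=p=2$, which the original proof does not reach, needs an additional argument and is treated separately. For $n=1$ and $p<2$ we give a counterexample.
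\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B07, 60H15, 35L05.

\medskip

\noindent{\bf Key Words}. Stochastic hyperbolic equation, observability, multiplier identity, Carleman estimate.

\section{Introduction}

Fix $T>0$ and a bounded domain $G\subset\R^n$ whose boundary $\Gamma$ is of class $C^2$, with outward unit normal $\nu$. Write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $b=(b^{ij})\in C^1(\overline G;\R^{n\times n})$ be symmetric and positive definite on $\overline G$, and set $Au=\dv(b\nabla u)$.

We work on a complete filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},P)$ carrying a real Brownian motion $B$. The subscript $\cF$ marks spaces of adapted processes, and
\[
H_T=L^2_\cF(\Omega;C([0,T];H^1_0(G)))\cap L^2_\cF(\Omega;C^1([0,T];L^2(G))).
\]
The equation under study is
\begin{equation}\label{sys}
\begin{cases}
dz_t-Az\,dt=(b_1z_t+b_2\cdot\nabla z+b_3z+f)\,dt+(b_4z+g)\,dB(t)&\text{in }Q,\\
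z=0&\text{on }\Sigma,\\
z(0)=z_0,\quad z_t(0)=z_1&\text{in }G.
\end{cases}
\end{equation}
Here $(z_0,z_1)\in L^2(\Omega,\cF_0,P;H^1_0(G)\times L^2(G))$, $f,g\in L^2_\cF(0,T;L^2(G))$, and the numbers
\[
r_1=|b_2|_{L^\infty_\cF(0,T;L^\infty(G;\R^n))}+|(b_1,b_4)|_{L^\infty_\cF(0,T;L^\infty(G)^2)},
\qquad r_2=|b_3|_{L^\infty_\cF(0,T;L^p(G))}
\]
are finite for some $p\in[n,\infty]$. A solution is a process $z\in H_T$ which takes the initial data and satisfies the equation, in It\^o's sense, against every test function in $H^1_0(G)$.

We keep the geometric hypotheses of \cite{Lu}. The first goes back to \cite{FYZ}.

\begin{condition}\label{c1}
There are a positive function $d\in C^2(\overline G)$ without critical points in $\overline G$ and a constant $\mu_0>0$ such that
\begin{equation}\label{convex}
\sum_{i,j,i',j'}\Big[2b^{ij'}(b^{i'j}d_{x_{i'}})_{x_{j'}}-b^{ij}_{x_{j'}}b^{i'j'}d_{x_{i'}}\Big]\xi_i\xi_j\ge\mu_0\,b\xi\cdot\xi,
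\qquad (x,\xi)\in\overline G\times\R^n.
\end{equation}
\end{condition}

\begin{condition}\label{c2}
With $R_1=(\max_{\overline G}d)^{1/2}$ and some constants $c_0,c_1>0$,
\[
b\nabla d\cdot\nabla d\ge4R_1^2\ \text{ in }\overline G,\qquad T>2R_1,\qquad
\Big(\frac{2R_1}{T}\Big)^2<c_1<\frac{2R_1}{T},\qquad \mu_0>4c_1+c_0.
\]
\end{condition}

Put
\[
\Gamma_0=\{x\in\Gamma:b\nabla d\cdot\nu>0\},\qquad
\cO_\delta(\Gamma_0)=\{x\in G:\operatorname{dist}(x,\Gamma_0)\le\delta\},
\]
\[
\Lambda=1+r_1^2+r_2^{\frac1{3/2-n/p}},\qquad S=\E\int_Q(f^2+g^2)\,dxdt.
\]
The letter $C$ stands for positive constants determined by $G$, $T$, $b$, $d$, $\mu_0$, $c_1$, $p$ and, for internal observation, $\delta$. They never depend on $b_1,\dots,b_4$ or on the parameter $\lambda$ used below. We prove the two main theorems of \cite{Lu}.

\begin{theorem}\label{t1}
Assume Conditions \ref{c1} and \ref{c2}, and let $\max\{n,2\}\le p\le\infty$. Then every solution of \eqref{sys} satisfies
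\[
\E\int_G(|\nabla z_0|^2+z_1^2)\,dx\le e^{C\Lambda}\Big(\E\int_0^T\!\!\int_{\Gamma_0}|\partial_\nu z|^2\,d\Gamma dt+S\Big).
\]
\end{theorem}

\begin{theorem}\label{t2}
Under the same assumptions, for each $\delta>0$ every solution of \eqref{sys} satisfies
\[
\E\int_G(|\nabla z_0|^2+z_1^2)\,dx\le e^{C\Lambda}\Big(\E\int_0^T\!\!\int_{\cO_\delta(\Gamma_0)}|\nabla z|^2\,dxdt+S\Big).
\]
\end{theorem}

\begin{remark}
The range stated in \cite{Lu} is $p\in[n,\infty]$. We have removed only $n=1$, $p<2$, where both estimates are false (see Section 6). The proof in \cite{Lu} uses the embedding $H^{n/p}\subset L^{2p/(p-2)}$, which fails for $n=p=2$. That case is included in our theorems.
\end{remark}

The first observability estimate for stochastic wave equations is due to Zhang \cite{Zhang}, who derived it from a pointwise weighted identity for stochastic hyperbolic operators. L\"u \cite{Lu} obtained Theorem \ref{t1} by applying that identity to a time cutoff of the solution. He then reached Theorem \ref{t2} through two more weighted multiplier estimates near $\Gamma_0$. The later treatments known to us rest on the same identity; see \cite[Chapter 10]{LZ}, \cite[Chapter 3]{LW} and \cite{DL}.

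Our proof is still a Carleman argument, with the same weight for Theorem \ref{t1}. It is simpler in three respects.

First, we use only the unweighted multiplier identity, which is needed in any case to show that $\partial_\nu z$ is square integrable. It gives the energy estimate and the Carleman estimate as well. In the latter, a single quadratic form controls both the first order and the zero order terms, so no coefficient has to be expanded in powers of $\lambda$. Only two derivatives of $d$ occur, against four in the computation of \cite{Lu}.

Second, there is no cutoff of the solution, and the lower order terms are estimated once, by an inequality that serves both the energy estimate and the Carleman estimate.

Third, Theorem \ref{t2} needs no further integration by parts. We change $d$ inside $\cO_\delta(\Gamma_0)$ so that the boundary term has the favorable sign on all of $\Gamma$.

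These devices have precedents. The multiplier identity is classical \cite{Lions}. Reading a Carleman estimate as a space-time multiplier estimate for the conjugated function is common in the geometric literature; see, for example, \cite{Shao,ESV}. The way of avoiding the cutoff is that of Huang, Imanuvilov and Yamamoto \cite[Section 5]{HIY}, and a terminal term is also retained in the stochastic estimate of \cite{LW2}. Weights that are left free in the observed region are an idea of Fursikov and Imanuvilov \cite{FI,Im}. The interpolation behind the exponent of $r_2$ is that of \cite{DZZ,Lu}.

Section 2 contains the multiplier identity and the energy estimate. Sections 3 and 4 prove Theorems \ref{t1} and \ref{t2} for $(n,p)\ne(2,2)$; these three sections replace the original proof. Section 5 supplies the additional argument for $n=p=2$, and Section 6 gives the counterexample and a comment.

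\section{Some Preliminaries}

We write $|\cdot|_r$ for the $L^r$ norm in the space variables, $D=(\partial_t,\nabla)$, and $\Dv$ for the divergence in $(t,x)$. For $\xi=(\xi_0,\xi')$ and $\eta=(\eta_0,\eta')$ in $\R\times\R^n$, put
\[
\la\xi,\eta\ra=-\xi_0\eta_0+b\xi'\cdot\eta'.
\]
A vector field $X=(X^0,X')\in C^1(\overline Q;\R^{1+n})$ acts on functions by $Xu=X\cdot Du$. To it we attach the quadratic form
\begin{equation}\label{H}
H(\xi)=2\sum_{\alpha=0}^n\xi_\alpha\la DX^\alpha,\xi\ra-(Xb)\xi'\cdot\xi'.
\end{equation}
By the product rule, in which the second derivatives of $u$ cancel,
\begin{equation}\label{comm}
2\la D(Xu),Du\ra-X\la Du,Du\ra=H(Du).
\end{equation}
We also fix $\varrho\in C^2(\overline G)$ with $\varrho=0$ and $\nabla\varrho=\nu$ on $\Gamma$. Near $\Gamma$ one may take $\varrho=-\operatorname{dist}(\cdot,\Gamma)$, by \cite[Lemma 14.16]{GT}.

Let $F,K\in L^2_\cF(0,T;L^2(G))$, and let $u\in H_T$ solve
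\begin{equation}\label{lin}
du_t-Au\,dt=F\,dt+K\,dB(t).
\end{equation}
Recall that the Dirichlet operator $A$ on $L^2(G)$ has domain $H^2(G)\cap H^1_0(G)$ \cite[Theorem 8.12]{GT}. For $\eta\in C_0^\infty(0,T)$, the equation shows that $\int_0^T\eta u\,dt$ lies in this domain almost surely. Hence $\partial_\nu u$ is defined, as usual, as a distribution in $t$ with values in $L^2(\Gamma)$.

\begin{proposition}\label{mult}
Let $u$ and $X$ be as above, and let $\psi\in C^1(\overline Q)$. Put
\[
m=2Xu+\psi u,\qquad k=\Dv X-\psi,\qquad M=mu_t+X^0\la Du,Du\ra,
\]
\[
R=H(Du)-k\la Du,Du\ra+u\la D\psi,Du\ra.
\]
Then $\partial_\nu u\in L^2(\Omega\times\Sigma)$, and for $0\le t\le T$,
\begin{equation}\label{id}
\E\int_GM\,\Big|_0^t+\E\int_0^t\!\!\int_GR
=\E\int_0^t\!\!\int_G(mF+X^0K^2)+\E\int_0^t\!\!\int_\Gamma(X'\cdot\nu)(b\nu\cdot\nu)|\partial_\nu u|^2.
\end{equation}
\end{proposition}

\begin{proof}
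Set $J=m\,b\nabla u-\la Du,Du\ra X'$. If $u$ has two derivatives, then \eqref{comm} gives
\begin{align*}
\dv J-M_t&=m(Au-u_{tt})+\la Dm,Du\ra-X\la Du,Du\ra-\la Du,Du\ra\Dv X\\
&=m(Au-u_{tt})+R.
\end{align*}

Suppose first that $u$, $F$ and $K$ take values in the span of finitely many Dirichlet eigenfunctions of $A$. Then $u$ and $\nabla u$ are $C^1$ in time, and $M$ is a quadratic polynomial in $u_t$ with leading coefficient $X^0$. So It\^o's formula adds exactly one term to the preceding computation:
\[
dM+R\,dt=\dv J\,dt+m(F\,dt+K\,dB(t))+X^0K^2\,dt.
\]
On $\Gamma$ we have $u=u_t=0$ and $\nabla u=(\partial_\nu u)\nu$, whence $J\cdot\nu=(X'\cdot\nu)(b\nu\cdot\nu)|\partial_\nu u|^2$. The stochastic integral has mean zero, because $\E(\int_0^T|m|_2^2|K|_2^2\,dt)^{1/2}<\infty$. Integration yields \eqref{id}.

In general, let $\Pi_N$ be the projection onto the first $N$ eigenfunctions. Then $\Pi_Nu$ solves \eqref{lin} with $\Pi_NF$ and $\Pi_NK$. Since $\Pi_N$ tends strongly to the identity in $L^2(G)$ and in $H^1_0(G)$, the terms of \eqref{id} that are integrals over $G$ converge by dominated convergence. Applying \eqref{id} to $\Pi_Nu-\Pi_{N'}u$, with $X=(0,\nabla\varrho)$ and $\psi=0$, shows that $\partial_\nu\Pi_Nu$ is a Cauchy sequence in $L^2(\Omega\times\Sigma)$. Its limit is $\partial_\nu u$, because $\Pi_N\int\eta u\,dt\to\int\eta u\,dt$ in $H^2(G)$. Thus the boundary term converges too.
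\end{proof}

For $\lambda\ge1$, define
\[
\cE_\lambda[u](t)=\E\int_G(u_t^2+b\nabla u\cdot\nabla u+\lambda^2u^2)\,dx.
\]
Until the end of Section 4 we assume $(n,p)\ne(2,2)$, we let $z$ solve \eqref{sys}, and we write
\begin{equation}\label{FK}
F=b_1z_t+b_2\cdot\nabla z+b_3z+f,\qquad K=b_4z+g.
\end{equation}

\begin{lemma}\label{low}
Let $\phi\in C^2(\overline Q)$, $\lambda\ge\Lambda$, $\theta=e^{\lambda\phi}$ and $v=\theta z$. For almost every $t$, with $C$ depending also on $\phi$,
\begin{equation}\label{L}
\E\int_G\theta^2\Big(\frac{F^2}{\lambda}+K^2\Big)dx\le\frac{C\Lambda}{\lambda}\,\cE_\lambda[v]+C\,\E\int_G\theta^2(f^2+g^2)\,dx.
\end{equation}
\end{lemma}

\begin{proof}
The terms containing $b_1$, $b_2$ and $b_4$ obey this bound, since $\theta Dz=Dv-\lambda vD\phi$ and $r_1^2\le\Lambda$. For $b_3$, the H\"older and Gagliardo--Nirenberg inequalities and $r_2\le\Lambda^{3/2-n/p}$ give
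\[
|b_3v|_2\le r_2|v|_{\frac{2p}{p-2}}\le Cr_2|\nabla v|_2^{n/p}|v|_2^{1-n/p}\le C\Lambda^{1/2}\big(|\nabla v|_2+\Lambda|v|_2\big).\qedhere
\]
\end{proof}

In particular $F,K\in L^2_\cF(0,T;L^2(G))$, so Proposition \ref{mult} applies to $z$.

\begin{proposition}\label{energy}
For all $s,t\in[0,T]$, we have $\cE_\Lambda[z](t)\le e^{C\Lambda}\big(\cE_\Lambda[z](s)+S\big)$.
\end{proposition}

\begin{proof}
Taking $X=(1,0)$ and $\psi=0$ in \eqref{id}, we find
\begin{equation}\label{dE}
\Big|\frac{d}{dt}\cE_\lambda[z]\Big|=\Big|\E\int_G(2z_tF+K^2+2\lambda^2zz_t)\,dx\Big|
\le2\lambda\,\cE_\lambda[z]+\E\int_G\Big(\frac{F^2}{\lambda}+K^2\Big)dx.
\end{equation}
Let $\lambda=\Lambda$, insert \eqref{L} with $\phi=0$, and apply Gronwall's inequality in either direction of time.
\end{proof}

\section{Proof of Theorem \ref{t1}}

Put
\[
\phi=d(x)-c_1\Big(t-\frac T2\Big)^2,\qquad X=(-\phi_t,\,b\nabla d),\qquad q=X\phi=\la D\phi,D\phi\ra.
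\]
Since $\Dv X$ is continuous and $4c_1<\mu_0$, uniform approximation provides $\psi\in C^1(\overline Q)$ such that $k=\Dv X-\psi$ satisfies
\begin{equation}\label{k}
4c_1<k<\mu_0\quad\text{in }\overline Q.
\end{equation}
For $\lambda\ge\Lambda$, let $\theta=e^{\lambda\phi}$, $v=\theta z$ and $m=2Xv+\psi v$. The proof has three steps.

\medskip

{\bf Step 1.} We apply the multiplier identity to $v$. Since $2Xv+v\Dv X=m+kv$, the product rule gives
\begin{equation}\label{conj}
dv_t-Av\,dt=\big[\theta F+\lambda^2qv-\lambda(m+kv)\big]dt+\theta K\,dB(t).
\end{equation}
Moreover $v\in H_T$, $\partial_\nu v=\theta\,\partial_\nu z$, and
\[
qvm=\Dv(qv^2X)-(Xq+kq)v^2.
\]
Therefore, with
\[
W=H(Dv)-k\la Dv,Dv\ra+\lambda^2(Xq+kq)v^2,
\]
identity \eqref{id} for $u=v$ reads
\begin{equation}\label{car}
\begin{aligned}
\E\int_Q(W+\lambda m^2)={}&\E\int_Q\big[m(\theta F-\lambda kv)-v\la D\psi,Dv\ra+X^0\theta^2K^2\big]\\
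&+\E\int_\Sigma\theta^2(b\nabla d\cdot\nu)(b\nu\cdot\nu)|\partial_\nu z|^2+\E\int_G(\lambda^2qX^0v^2-M)\,\Big|_0^T.
\end{aligned}
\end{equation}
So far we have used no property of $d$ other than $d\in C^2(\overline G)$.

\medskip

{\bf Step 2.} We show that
\begin{equation}\label{pos}
|Dv|^2+\lambda^2v^2\le CW.
\end{equation}
By \eqref{H}, $H(\xi)$ is the sum of $-4c_1\xi_0^2$ and the left-hand side of \eqref{convex} evaluated at $\xi'$. Hence, by \eqref{k},
\begin{equation}\label{form}
H(\xi)-k\la\xi,\xi\ra\ge(k-4c_1)\xi_0^2+(\mu_0-k)\,b\xi'\cdot\xi'\ge C^{-1}|\xi|^2.
\end{equation}
The same inequality controls the coefficient of $v^2$. Indeed, \eqref{comm} with $u=\phi$ says that $Xq=H(D\phi)$, so \eqref{form} gives $Xq\ge kq$. By Condition \ref{c2},
\[
Xq+kq\ge2kq,\qquad q=b\nabla d\cdot\nabla d-\phi_t^2\ge4R_1^2-c_1^2T^2>0.
\]
This proves \eqref{pos}.

\medskip

{\bf Step 3.} We absorb the remaining terms. By Young's inequality,
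\[
m(\theta F-\lambda kv)-v\la D\psi,Dv\ra\le\lambda m^2+\frac{\theta^2F^2}{\lambda}+\frac C\lambda\big(|Dv|^2+\lambda^2v^2\big).
\]
Also $b\nabla d\cdot\nu\le0$ on $\Gamma\setminus\Gamma_0$. Combining \eqref{car}, \eqref{pos} and \eqref{L}, we obtain, for $\lambda\ge C\Lambda$,
\begin{equation}\label{est}
\int_0^T\cE_\lambda[v]\,dt\le C\big(\cE_\lambda[v](0)+\cE_\lambda[v](T)\big)+e^{C\lambda}\cN,
\qquad \cN=S+\E\int_0^T\!\!\int_{\Gamma_0}|\partial_\nu z|^2.
\end{equation}

Conditions \ref{c1} and \ref{c2} imply
\begin{equation}\label{range}
0<d<c_1T^2/4\quad\text{in }\overline G.
\end{equation}
Thus $\phi\ge0$ for $t$ in an interval $I$ around $T/2$, while $\phi\le-\sigma$ at $t=0$ and $t=T$ for some $\sigma>0$. Write $Z=\cE_\Lambda[z](0)+\cE_\Lambda[z](T)$. The quantity $\cE_\lambda[v]$ is comparable to $\E\int_G\theta^2(|Dz|^2+\lambda^2z^2)\,dx$, uniformly in $\lambda$. Hence Proposition \ref{energy} and \eqref{est} give
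\[
Z\le e^{C\Lambda}\Big(\int_I\cE_\Lambda[z]\,dt+S\Big)
\le e^{C\Lambda}\lambda^2e^{-2\sigma\lambda}Z+e^{C\lambda}\cN
\le e^{C\Lambda-\sigma\lambda}Z+e^{C\lambda}\cN.
\]
Take for $\lambda$ a fixed multiple of $\Lambda$, so large that $e^{C\Lambda-\sigma\lambda}\le1/2$. Then $Z\le e^{C\Lambda}\cN$, which proves the theorem. \qed

\section{Proof of Theorem \ref{t2}}

Cover $\overline{\Gamma_0}$ by finitely many open balls $U_j$ of radius $\delta$ with centers in $\Gamma_0$, and put $\omega=G\cap\bigcup_jU_j\subset\cO_\delta(\Gamma_0)$. Choose $\zeta\in C_0^\infty(\bigcup_jU_j)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\Gamma_0$. Define
\[
\tilde d=d-\varepsilon\zeta\sin(\beta\varrho/\varepsilon)\in C^2(\overline G).
\]
On $\Gamma$ we have $\nabla\tilde d=\nabla d-\beta\zeta\nu$. So we can fix $\beta>0$ such that $b\nabla\tilde d\cdot\nu\le0$ on all of $\Gamma$. Since $|\tilde d-d|\le\varepsilon$, we can also fix $\varepsilon>0$ such that $\tilde d$ satisfies \eqref{range}.

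Now define $\phi$, $X$, $\psi$ and $v$ as in Section 3, with $\tilde d$ in place of $d$. Step 1 is unchanged, and the integral over $\Sigma$ in \eqref{car} is nonpositive. Step 2 is unchanged at points of $G\setminus\omega$, near which $\tilde d=d$. In $\omega$, the function $W$ is still the sum of $(k-4c_1)v_t^2$ and a quadratic form in $(\nabla v,\lambda v)$ with bounded coefficients. Thus \eqref{pos} is replaced by
\[
|Dv|^2+\lambda^2v^2\le CW+C\,\mathbf 1_\omega\big(|\nabla v|^2+\lambda^2v^2\big).
\]
Step 3 therefore gives $Z\le e^{C\Lambda}\cN$, where now
\[
\cN=S+\E\int_0^T\!\!\int_\omega(|\nabla z|^2+z^2)\,dxdt.
\]
Finally, the extension of $z(t)$ by zero belongs to $H^1(U_j)$ and vanishes on $U_j\setminus G$, a set of positive measure. Poincar\'e's inequality in each ball yields $\int_\omega z^2\,dx\le C\int_\omega|\nabla z|^2\,dx$, and the theorem follows. \qed

\section{The borderline case $n=p=2$}

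Nothing above depends on this section. The restriction $(n,p)\ne(2,2)$ entered only through Lemma \ref{low}, because $H^1_0(G)\not\subset L^\infty(G)$ in the plane. For solutions, the missing bound holds after integration in time. To prove it we freeze coefficients on short time intervals, in the spirit of \cite{BC}, reflect at the boundary as in \cite{BSS}, and treat the stochastic convolution as in \cite{BM}. We quote two standard inequalities.

\begin{itemize}
\item[(a)] (Strichartz \cite{St}) Finite energy solutions of $w_{tt}=\Delta w$ in $\R^{1+2}$ satisfy
\[
|(-\Delta)^{1/4}w|_{L^6(\R^{1+2})}\le C|Dw(0)|_2.
\]
\item[(b)] (Martingale type 2; see \cite{NVW}) Adapted processes $\Phi$ with values in an $L^6$ space satisfy $\E|\int\Phi\,dB|_{L^6}^2\le C\,\E\int|\Phi|_{L^6}^2\,dt$.
\end{itemize}

\begin{lemma}\label{sup}
Let $n=2$ and $r\in\{3/2,2\}$. Let $u\in H_T$ solve \eqref{lin} with arbitrary $F\in L^2_\cF(0,T;L^r(G))$ and $K\in L^2_\cF(0,T;L^2(G))$. For $\lambda\ge1$ and every interval $I\subset[0,T]$ of length at least $T/\lambda$,
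\begin{equation}\label{S}
\E\int_I|u|_\infty^2\,dt\le C\,\E\int_I\big(|Du|_2^2+\lambda^2|u|_2^2+\lambda^{4/r-4}|F|_r^2+\lambda^{-1}|K|_2^2\big)dt.
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} We reduce to the whole plane and to $\lambda=1$. Near a point of $\Gamma$, take $C^2$ coordinates in which $G=\{y_2>0\}$. In them $A$ equals $\dv(a\nabla\,\cdot\,)$ plus bounded first order terms, where $a^{ij}=b\nabla y_i\cdot\nabla y_j$ is $C^1$. Replacing $y_1$ by the $C^2$ function
\[
y_1-\int_{y_1}^{y_1+y_2}\frac{a^{12}}{a^{22}}(s,0)\,ds,
\]
we may assume that $a^{12}=0$ on $\{y_2=0\}$. Localize $u$ by a fixed finite partition of unity. In each boundary chart, extend the solution, the right-hand sides and $a^{12}$ as odd functions of $y_2$, and extend $a^{11}$ and $a^{22}$ as even functions. The equation persists across $\{y_2=0\}$, and $a$ is Lipschitz. These operations add to $F$ only terms bounded by $C(|u|+|\nabla u|)$ on a fixed bounded set, which the right-hand side of \eqref{S} controls.

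It therefore suffices to prove \eqref{S} in $\R^2$, for a bounded, uniformly elliptic, Lipschitz matrix $a$. The substitution $\tilde u(t,y)=u(t/\lambda,y/\lambda)$, $\tilde B(t)=\lambda^{1/2}B(t/\lambda)$ multiplies $F$ by $\lambda^{-2}$ and $K$ by $\lambda^{-3/2}$, and does not increase the Lipschitz constant of $a$. So we may assume $\lambda=1$ and $|I|\ge T$, provided that our constants do not depend on $I$.

{\bf Step 2.} Suppose that $a$ is constant, and that $w$ is a finite energy solution with square integrable right-hand sides $F$ and $K$. Let $0<\ell\le1$, and let $I'$ be an interval with left end $t_0$ and length between $T\ell$ and $2T\ell$. By a linear change of variables, (a) holds for the matrix $a$. Duhamel's formula, with (b) applied in $L^6(I'\times\R^2)$, gives
\[
\E|(-\Delta)^{1/4}w|^2_{L^6(I'\times\R^2)}\le C\,\E|Dw(t_0)|_2^2+C\,\E\int_{I'}\big(\ell|F|_2^2+|K|_2^2\big)dt.
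\]
The energy identity gives $\E|Dw(t_0)|_2^2\le C\,\E\int_{I'}(\ell^{-1}|Dw|_2^2+\ell|F|_2^2)\,dt$. Let $[w]$ be the spatial H\"older seminorm of order $1/6$, so that $[w]\le C|(-\Delta)^{1/4}w|_6$ by Sobolev embedding. H\"older's inequality in $t$ contributes a factor $\ell^{2/3}$. Summing over a partition of $I$ into such intervals, we get
\begin{equation}\label{const}
\E\int_I[w]^2\,dt\le C\ell^{-1/3}\,\E\int_I\big(|Dw|_2^2+\ell^2|F|_2^2+|K|_2^2\big)dt.
\end{equation}

{\bf Step 3.} Now let $a$ be Lipschitz. Take $\kappa\in C_0^\infty(\R^2)$ with integral $1$. For $N=1,2,4,\dots$, put
\[
\kappa_N=N^2\kappa(N\,\cdot),\qquad \eta_N=\kappa_{2N}-\kappa_N,\qquad u_N=\eta_N*u.
\]
Then $u=\kappa*u+\sum_Nu_N$, and
\[
|\kappa*u|_\infty\le C|u|_2,\qquad N|u_N|_2+|Du_N|_2\le C|Du|_2,\qquad |\eta_N*F|_2\le CN^{1/3}|F|_r.
\]
Fix $N$, let $\ell=N^{-1/2}$, and take $\chi\in C_0^\infty(\R^2)$ equal to $1$ on $[0,1]^2$. For $j\in\mathbb Z^2$, put $\chi_j(y)=\chi(y/\ell-j)$ and $a_j=a(\ell j)$. The function $w_j=\chi_ju_N$ solves the equation with the constant matrix $a_j$ and the right-hand sides $K_j=\chi_j(\eta_N*K)$ and
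\[
F_j=\chi_j\,\eta_N*\big[F+\dv((a-a_j)\nabla u)\big]-2a_j\nabla\chi_j\cdot\nabla u_N-u_N\dv(a_j\nabla\chi_j).
\]
The supports of the $\chi_j$ have bounded overlap, $|a-a_j|\le C\ell$ within distance $C/N$ of $\operatorname{supp}\chi_j$, and $|\nabla\eta_N|_1\le CN$. Hence
\[
\sum_j|F_j|_2^2\le CN^{2/3}|F|_r^2+C\big(N^2\ell^2+\ell^{-2}+\ell^{-4}N^{-2}\big)|Du|_2^2.
\]
With $\Xi=|Du|_2^2+|F|_r^2+|K|_2^2$, it follows that
\[
\sum_j\big(N^2|w_j|_2^2+|Dw_j|_2^2+\ell^2|F_j|_2^2+|K_j|_2^2\big)\le C\,\Xi.
\]
Comparing $w_j$ with its averages over discs of radius $N^{-3/4}$ shows that
\[
|u_N|_\infty^2\le\sum_j|w_j|_\infty^2\le C\sum_j\big(N^{-1/4}[w_j]^2+N^{3/2}|w_j|_2^2\big).
\]
By \eqref{const}, $\E\int_I|u_N|_\infty^2\,dt\le CN^{-1/12}\,\E\int_I\Xi\,dt$. Taking square roots and summing over dyadic $N$ proves \eqref{S}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2} for $n=p=2$]
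Here $r_2^2\le\Lambda$. Let $F$ and $K$ again be given by \eqref{FK}. Since $|b_3z|_{3/2}\le r_2|z|_6$, Lemma \ref{sup} with $r=3/2$ shows that $\E\int_0^T|z|_\infty^2\,dt<\infty$. Hence $F\in L^2_\cF(0,T;L^2(G))$.

Let $\phi$ be zero or one of the weights of Sections 3 and 4, and let $v=\theta z$. Let $\lambda\ge\Lambda$ and $|I|\ge T/\lambda$, and put $Y=\E\int_I\int_G\theta^2(\lambda^{-1}F^2+K^2)$. The drift in \eqref{conj} is bounded by $|\theta F|+C\lambda(|Dv|+\lambda|v|)$. So Lemma \ref{sup} with $r=2$ gives
\[
\E\int_I|b_3v|_2^2\,dt\le C\Lambda\Big(\int_I\cE_\lambda[v]\,dt+\lambda^{-1}Y\Big).
\]
The other terms of $Y$ are estimated as in Lemma \ref{low}. For $\lambda\ge C\Lambda$ we can absorb $Y$, and we conclude that \eqref{L} holds after integration over $I$. With $I=[0,T]$, this is all that the proof of \eqref{est} requires.

It remains to recover Proposition \ref{energy}. Take $\phi=0$ and $|I|=T/\lambda$. By \eqref{dE} and the integrated form of \eqref{L},
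\[
\max_I\cE_\lambda[z]\le e^{2T}\big(\min_I\cE_\lambda[z]+Y\big)\le C\min_I\cE_\lambda[z]+C\Lambda\lambda^{-2}\max_I\cE_\lambda[z]+CS.
\]
If $\lambda$ is a large fixed multiple of $\Lambda$, the middle term is absorbed, and $\cE_\lambda$ is comparable to $\cE_\Lambda$. Passing through at most $\lambda+1$ such intervals yields Proposition \ref{energy}. Sections 3 and 4 now apply as written.
\end{proof}

\section{Further comments}

\begin{itemize}
\item {\bf Failure for $n=1$ and $1\le p<2$}

Take $G=(0,1)$, $b=1$, $d=4(x+1)^2$, $T=16$ and $\delta=1/4$. Conditions \ref{c1} and \ref{c2} hold with $\mu_0=16$, $c_1=1/3$ and $c_0=1/4$, and $\Gamma_0=\{1\}$. Let $h\in C_0^\infty(0,1)$ be nonnegative and nonzero. Let $\chi\ge0$ be smooth, with $\chi(0)=1$ and $\chi(t)=0$ for $t\ge1/8$. For $0<\varepsilon<1/8$, put
\[
z=\sin(\pi x)\cos(\pi t)+\varepsilon^{1-1/p}\chi(t)\,h\Big(\frac{x-t-1/4}{\varepsilon}\Big).
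\]
The second term is supported in $V=[0,1/8]\times[1/4,1/2]$, and $z\ge1/2$ on $V$. Moreover,
\[
z_{tt}-z_{xx}=\varepsilon^{1-1/p}\chi''h-2\varepsilon^{-1/p}\chi'h'
\]
is bounded in $L^\infty(0,T;L^p(G))$, uniformly in $\varepsilon$. Hence $z$ solves \eqref{sys} with $b_3=(z_{tt}-z_{xx})/z$ on $V$, $b_3=0$ elsewhere, and $b_1=b_2=b_4=f=g=0$. As $\varepsilon\to0$, the number $r_2$ stays bounded and neither observation changes. However, $|z_x(0)|_2$ grows like $\varepsilon^{1/2-1/p}$. So both estimates fail.

\item {\bf Weaker internal observations}

The change of weight in Section 4 leaves $\nabla z$ in the observation. It does not give the estimate of the $L^2\times H^{-1}$ norm of the data by $z$ alone, which is posed as a problem in \cite{Lu}. For internal observability at the $L^2$ level, see \cite{FLLZ}.
\end{itemize}

\end{document}
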